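# Pinsker's Formula without Commutativity: Explicit Minimax Risk under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression under covariate shift, Pinsker's formula gives the minimax linear risk when the source and target second-moment matrices commute. For a general pair, the risk has been known only as the value of a semidefinite program. We show that Pinsker's formula extends to every pair. One writes the target matrix in the source eigenbasis and applies the formula to the eigenvalues of all its leading principal submatrices. The result is exact in the commuting case and is always correct within the factor $\kappa=1.4392\ldots$, where $\sqrt\kappa\tanh\sqrt\kappa=1$. This factor is sharp. We also give a one-pass greedy estimator that is within a factor 2 of the minimax linear risk and uses the source eigenvalues only through their order and one threshold. Consequences include a necessary and sufficient condition for each rate $n^{-\alpha}$, $0<\alpha<1$, the risk under a random rotation of the target, and an explicit formula under model shift.

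## 1 Introduction

A model is often trained on one distribution and used on another. Linear regression is the simplest setting in which to ask how much accuracy this costs, and which features of the two distributions are responsible.

Lei, Hu and Lee (2021) studied this problem for a regression vector in a Euclidean ball. When the source and target second-moment matrices commute, they obtain the minimax linear risk from Pinsker's theorem. It is a sum over eigenvalues with one scalar threshold, and the optimal estimator shrinks each coordinate by an explicit factor. Without commutativity they give a semidefinite program and state that it has no closed-form solution. Later work showed that the value of this program is within a constant of the minimax risk over all estimators (Pathak et al., 2024; Liu et al., 2025). The program solves any one instance numerically, but it does not show how the risk depends on the sample size, the spectra or the eigenvectors. Exact commutativity, meanwhile, is exceptional for an empirical source matrix.

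We ask whether the closed form is really lost: *is there a Pinsker formula, and a Pinsker estimator, for every source–target pair?*

The answer is yes, up to small universal factors. Order the source eigenvectors from the least observed to the best observed. Restrict the target matrix to the first $k$ of them and record its $k$ eigenvalues. As $k$ varies, these numbers form a triangular array, the *Gelfand–Tsetlin pattern*. Our results are stated in terms of this array.

- Pinsker's formula, applied to the array, gives the minimax linear risk within the sharp factor $1.4392\ldots$ (Theorem 3.1).
- A greedy rule extends Pinsker's estimator to all pairs and loses at most a factor 2 (Theorem 3.3). A variant runs in $O(d^3)$ operations for a given threshold.
- The risk can be read from the signs of the pivots in Gaussian elimination. This characterizes the pairs that admit a given polynomial rate (Section 3.4).
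- For fixed spectra, we find the easiest and hardest relative eigenbases and the order of the risk for a random one (Theorem 4.1).
- The formula and the estimator extend to model shift with the same factors (Theorem 5.1).

The dimension and both matrices are arbitrary. In particular, the source matrix may be singular.

### 1.1 Related work

**Explicit minimax linear estimators** are classical in special cases. Kuks and Olman (1972) treated rank-one losses, and Pinsker (1980) treated the diagonal case. Läuter (1975), Pilz (1986) and Christopeit and Helmes (1991) gave optimality conditions, duality with Bayes estimation, and explicit solutions in certain parameter ranges. Drygas (1993) reviews this literature. For general instances one turns to numerical optimization (Gaffke and Heiligers, 1998).

**Near minimaxity of linear rules** was proved by Donoho, Liu and MacGibbon (1990) for diagonal problems and by Donoho (1994) for rank-one losses. Juditsky and Nemirovski (2018) allow arbitrary matrices at a logarithmic cost. They contrast their computational approach with closed-form results, which have required strong structure. For ellipsoids, Pathak, Wainwright and Xiao (2024) and Liu et al. (2025) characterize the minimax risk within constants by an optimization over matrices. Our contribution is to evaluate that optimization. The comparison between linear and nonlinear rules that we use is theirs.

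**Explicit rates under covariate shift** are available under bounded likelihood ratios (Ma et al., 2023), diagonal dominance (Liu et al., 2025) or commuting power laws (Shabanzadeh et al., 2026). Tang et al. (2024) allow general targets but analyze particular estimators. We know of no earlier spectral formula that is tight for every pair.

**Simultaneous approximation** in the operator and Hilbert–Schmidt norms along a chain of subspaces appears in the theory of triangular operators (Kaftal, Larson and Weiss, 1992; Pisier, 1992). Lemma 3.4 is in that spirit, although it concerns a different approximation problem.

## 2 Preliminary

**Notation and setup.** We observe $y=X\beta+z$, where $X\in\mathbb R^{n\times d}$ is fixed, $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $\beta\in\mathcal B=\{\|\beta\|\le r\}$. The target second-moment matrix $\Sigma_T\succeq0$ is known. We work in an orthonormal eigenbasis of $\hat\Sigma_S=X^\top X/n$, with eigenvalues in *increasing* order $s_1\le\dots\le s_d$. Set
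$$v_k=\frac{\sigma^2}{ns_k}\in(0,\infty],\qquad v_{d+1}=0 .$$
When $s_k>0$, the $k$-th coordinate of the least squares statistic $\hat\beta_{\rm SS}=X^+y$ has mean $\beta_k$ and variance $v_k$.

For a matrix $A$, we write $a_k$ for its $k$-th column, $A_{[k]}$ for its first $k$ columns, $\|A\|$ for its operator norm and $A^+$ for its pseudo-inverse. We put $x_+=\max(x,0)$ and $\infty\cdot0=0$. We use the eigenvalue inequalities of Weyl, Cauchy and Ky Fan (Bhatia, 1997) and the minimax theorem of Sion (1958).

**The pattern.** Let $T_k$ be the leading $k\times k$ block of $\Sigma_T$, with eigenvalues
$$t_{k,1}\ge\dots\ge t_{k,k},$$
and put $t_{k,i}=0$ for $i>k$. Row $k$ of this array has weight $\omega_k=v_k-v_{k+1}$, where $\infty-\infty=0$. Rows of positive weight do not depend on the choice of eigenbasis.

For $x\ge0$ let $k(x)=\#\{k:v_k>x\}$. For nonnegative $f$ with $f(0)=0$,
$$\sum_{k}\omega_kf(k)=\int_0^\infty f(k(x))\,dx,\qquad\text{and}\qquad v_j=\sum_{k\ge j}\omega_k. \tag{1}$$

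**Minimax (linear) risk.** The worst-case risk of an estimator is
$$L_{\mathcal B}(\hat\beta)=\sup_{\beta\in\mathcal B}\mathbb E\|\Sigma_T^{1/2}(\hat\beta-\beta)\|^2 .$$
Its infimum over estimators linear in $y$ is $R_L$, and its infimum over all estimators is $R_N$. We write $R_L(r)$ and $R_N(r)$ when the radius varies.

The next two lemmas are known, and Appendix A.1 proves them for completeness. The first rewrites the program of Lei et al. (2021). The second follows from the argument of Liu et al. (2025).

**Lemma 2.1.** *Let $A\in\mathbb R^{m\times d}$ satisfy $A^\top A=\Sigma_T$. Then*
$$R_L=\min_{W\in\mathbb R^{m\times d}}J(W),\qquad J(W)=r^2\|W\|^2+\sum_kv_k\|a_k-w_k\|^2 .$$
*If $J(W)<\infty$, the estimator $\hat\beta_W=A^+(A-W)\hat\beta_{\rm SS}$ satisfies $L_{\mathcal B}(\hat\beta_W)\le J(W)$. Equality holds if, in addition, the columns of $W$ lie in the range of $A$.*

**Lemma 2.2.** $R_N(r)\ge R_L(r/\pi)\ge R_L(r)/\pi^2$.

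Thus $W$ is the part of the target map that we leave as bias, and $A-W$ is the part that we estimate. Unless stated otherwise, $A=\Sigma_T^{1/2}$.

**Outline.** Section 3 gives the formula and the estimator. Section 4 varies the eigenvectors with the spectra held fixed. Section 5 treats model shift. Complete proofs are in the appendices.

## 3 Explicit minimax risk with covariate shift

### 3.1 A formula for every source–target pair

**Warm-up: commuting matrices.** If $\Sigma_T=\operatorname{diag}(c_1,\dots,c_d)$, Pinsker's formula can be written as
$$R_L=\min_{\lambda\ge0}\Big\{r^2\lambda^2+\sum_kv_k(\sqrt{c_k}-\lambda)_+^2\Big\}. \tag{2}$$
The optimal estimator multiplies coordinate $k$ of $\hat\beta_{\rm SS}$ by $(1-\lambda/\sqrt{c_k})_+$.

**General matrices.** A target eigenvalue no longer has a source eigenvalue to be paired with. We use the weighted pattern instead:
$$\Psi=\min_{\lambda\ge0}\Big\{r^2\lambda^2+\sum_{k=1}^d\omega_k\sum_{i=1}^k\big(\sqrt{t_{k,i}}-\lambda\big)_+^2\Big\}. \tag{3}$$
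For diagonal $\Sigma_T$, row $k$ consists of $c_1,\dots,c_k$, so (1) turns (3) into (2).

**Theorem 3.1 (Pinsker's formula without commutativity).** *Let $\kappa=1.4392\ldots$ solve $\sqrt\kappa\tanh\sqrt\kappa=1$. For every $X$, $\Sigma_T$, $\sigma$ and $r$,*
$$\Psi\le R_L\le\kappa\Psi .$$
*If $\hat\Sigma_S$ and $\Sigma_T$ commute, then $R_L=\Psi$. No constant smaller than $\kappa$ is valid in all dimensions, even for rank-one $\Sigma_T$.*

By Lemma 2.2, $\Psi$ also determines $R_N$ up to a universal constant.

### 3.2 Connection to ridge regression

Let $h(q,v)=qv/(q+v)$, with $h(q,\infty)=q$. For a rank-one target $bb^\top$ and squared radius $q$, ridge regression is minimax linear and has risk $\sum_kb_k^2\,h(q,v_k)$. The general risk is a sum of such ridge risks.

**Lemma 3.2.** *With $A$ as in Lemma 2.1,*
$$R_L=\max\ \sum_{i=1}^m\sum_{k=1}^d(u_i^\top a_k)^2\,h(q_i,v_k),$$
*where the maximum is over orthonormal bases $u_1,\dots,u_m$ of $\mathbb R^m$ and numbers $q_i\ge0$ with $\sum_iq_i\le r^2$.*

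This is a version of the classical minimax duality (Pilz, 1986). We place the multiplier on the target side of $W$ rather than on the parameter side, which makes the rows decouple.

*Proof sketch of Theorem 3.1.* By (1), the variance in Lemma 2.1 is a weighted sum of the errors $\|A_{[k]}-W_{[k]}\|_F^2$. Minimizing each error separately, given $\|W\|=\lambda$, yields the lower bound $\Psi$.

For the upper bound, write $h(q,v)=\int_0^vq^2(q+x)^{-2}dx$ in Lemma 3.2 and apply Ky Fan's inequality at each noise level $x$. This removes the unknown basis $(u_i)$ and leaves one scalar problem for each index $i$ of the pattern. The best constant in that scalar problem is $\kappa$. ∎

### 3.3 A greedy estimator

The upper bound just sketched does not produce an estimator. We now construct one. It has a bias budget $\lambda^2I$ and spends it on the noisiest source directions first.

**Algorithm.** Set $D_0=\lambda^2I$. For $k=1,\dots,d$:

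1. Let $w_k$ be the point nearest to $a_k$ in the ellipsoid $\{w:ww^\top\preceq D_{k-1}\}$.
2. Set $D_k=D_{k-1}-w_kw_k^\top$.

Output $\hat\beta^\lambda_{\rm G}=A^+(A-W)\hat\beta_{\rm SS}$.

For diagonal $\Sigma_T$ this is exactly Pinsker's estimator. In general, given $\lambda$, the matrix applied to $\hat\beta_{\rm SS}$ depends on the source only through its ordered eigenbasis. The risk is controlled by a companion of (3):
$$\Phi=\min_{\lambda\ge0}\Big\{r^2\lambda^2+\sum_{k=1}^d\omega_k\sum_{i=1}^k(t_{k,i}-\lambda^2)_+\Big\}. \tag{4}$$

**Theorem 3.3 (Near minimaxity of the greedy estimator).** *If $\lambda$ attains (4), then*
$$\tfrac12\Phi\le\Psi\le R_L\le L_{\mathcal B}(\hat\beta_{\rm G}^\lambda)\le\Phi\le(1+\pi^2)R_N .$$
*In particular $L_{\mathcal B}(\hat\beta^\lambda_{\rm G})\le2R_L$. The factor 2 cannot be lowered by any other choice of $\lambda$.*

The main step is that a single matrix $W$ approximates all the nested blocks of $A$ at once.

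**Lemma 3.4.** *Let $A=W+E$ be real matrices of any shape, and let $D_k=\lambda^2I-W_{[k]}W_{[k]}^\top$. Suppose that for every $k$,*
$$D_k\succeq0,\qquad D_ke_k=0,\qquad\langle w_k,e_k\rangle\ge0 . \tag{5}$$
*Then $\|W\|\le\lambda$ and, for every $k$,*
$$\|E_{[k]}\|_F^2\le\operatorname{Tr}\big(A_{[k]}A_{[k]}^\top-\lambda^2I\big)_+ .$$

The projections onto ellipsoids can be replaced by rank-one updates.

**Proposition 3.5.** *Given $A\in\mathbb R^{d\times d}$ and $\lambda$, a matrix $W$ satisfying the conclusions of Lemma 3.4 can be computed in $O(d^3)$ exact arithmetic operations. If $\lambda$ attains (4), then $L_{\mathcal B}(\hat\beta_W)\le\Phi$.*

### 3.4 Reading the rate from Gaussian elimination

The eigenvalues in (4) need not be computed. For $\tau>0$ outside the pattern, run Gaussian elimination on $\Sigma_T-\tau I$ without row exchanges. The pivots are
$$p_k(\tau)=\frac{\det(T_k-\tau I)}{\det(T_{k-1}-\tau I)},$$
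where the empty determinant is 1. Define
$$M(\tau)=\sum_{k:\ p_k(\tau)>0}\frac1{s_k}.$$
For diagonal $\Sigma_T$, the sum runs over the coordinates with $c_k>\tau$. In general, the positive pivots identify the source directions that must be paid for at level $\tau$.

**Theorem 3.6.** *The function $M$ is nonincreasing, and*
$$\Phi=\int_0^\infty\min\Big\{r^2,\ \frac{\sigma^2}{n}M(\tau)\Big\}\,d\tau .$$
*Hence $R_L$ lies between this integral and half of it. The minimum in (4) is attained at $\lambda^2=\inf\{\tau:\sigma^2M(\tau)/n\le r^2\}$.*

The threshold can therefore be found by bisection, with one elimination per step. Since $M$ depends only on $\hat\Sigma_S$ and $\Sigma_T$, it describes the whole learning curve.

**Corollary 3.7 (Characterization of polynomial rates).** *Fix $\hat\Sigma_S$, $\Sigma_T$ and $r$, and let $\varepsilon=\sigma^2/n$ vary. For $0<\alpha<1$, put $K_\alpha=\sup_\tau\tau M(\tau)^\alpha$. Then*
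$$\frac{K_\alpha}{2}\le\sup_{\varepsilon>0}\frac{R_L}{r^{2-2\alpha}\varepsilon^\alpha}\le\frac{K_\alpha}{1-\alpha}.$$

So a family of pairs, of any dimensions, has minimax risk $O(\varepsilon^\alpha)$ uniformly if and only if $M(\tau)=O(\tau^{-1/\alpha})$ uniformly.

**Remark 3.8 (The interior of the pattern is needed).** Explicit bounds often use the diagonal of $\Sigma_T$ and the operator norms of its blocks, as in the SGD bound of Liu et al. (2025). Such quantities cannot determine the risk. There are two targets with the same spectrum, the same diagonal and the same $\|T_k\|$ for every $k$, whose minimax risks for a common source differ by a factor of order $\sqrt d$.

## 4 Covariate shift with fixed spectra

In simulations, Lei et al. (2021) found no particular relation between performance and the distance between the two eigenbases. The pattern lets us describe how the minimax risk depends on the eigenbasis. Fix the source and numbers $t_1\ge\dots\ge t_d\ge0$ with mean $\bar t$. For an orthogonal matrix $U$, let $R_L(U)$ be the risk for $\Sigma_T=U\operatorname{diag}(t)U^\top$.

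**Theorem 4.1.**

*(a) Let $U_{\rm rev}$ reverse the coordinates. Then $R_L(U_{\rm rev})\le R_L(U)\le R_L(I)$ for every orthogonal $U$.*

*(b) If $U$ is Haar distributed, then $H/4\le\mathbb E\,R_L(U)\le32H$, where*
$$H=\bar t\,\min\Big\{r^2,\sum_kv_k\Big\}+\max_{q\ge0,\ \sum_iq_i\le r^2}\ \frac1d\sum_{i,k}t_i\min\{q_i,v_k\}.$$

Both extremes are commuting pairs. The easiest matches large target eigenvalues with large source eigenvalues, and the hardest reverses this matching.

**Example 4.2.** Let $r=1$, $t_i=i^{-b}$ and $v_k=\nu k^{-a}$, with $a>1$ and $ab>1$. For $1\le\nu\le d^a$,
$$\mathbb E\,R_L(U)\asymp\bar t+\frac{\nu^{1/a}}d,$$
with constants depending only on $a$ and $b$. Since $\nu\propto1/n$, in this range the risk decays like $n^{-1/a}$ down to a plateau at $\bar t$.

## 5 Explicit minimax risk with model shift

We now observe $y_S=X_S(\beta+\delta)+z_S$ and $y_T=X_T\beta+z_T$, with independent $\mathcal N(0,\sigma^2)$ noise. Here $\beta\in\mathcal B$ and $\delta\in\Delta=\{\|\delta\|\le\gamma\}$, with $\gamma>0$. The loss for $\beta$ is unchanged. The risks $L_{\mathcal B,\Delta}$, $R_L(\mathcal B,\Delta)$ and $R_N(\mathcal B,\Delta)$ take the worst case over both balls.

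**Algorithm.** For $\eta\in(0,1)$, write $(\beta,\delta)=\Gamma_\eta\theta$, where
$$\Gamma_\eta=\operatorname{diag}\Big(\frac r{\sqrt\eta}I_d,\ \frac\gamma{\sqrt{1-\eta}}I_d\Big).$$
Consider the problem of Section 2 in dimension $2d$, with constraint $\|\theta\|\le1$ and with design and target matrices
$$\begin{pmatrix}X_S&X_S\\X_T&0\end{pmatrix}\Gamma_\eta,\qquad\Gamma_\eta\begin{pmatrix}\Sigma_T&0\\0&0\end{pmatrix}\Gamma_\eta .$$
Let $\Psi_\eta$ and $\Phi_\eta$ be its values of (3) and (4). Run the greedy estimator with the threshold attaining $\Phi_\eta$. Let $\hat\beta_\eta$ be the first $d$ coordinates of $\Gamma_\eta\hat\theta$.

**Theorem 5.1.** *For all $X_S$, $X_T$ and $\Sigma_T$,*
$$\inf_\eta\Psi_\eta\le R_L(\mathcal B,\Delta)\le\kappa\inf_\eta\Psi_\eta,\qquad\inf_\eta L_{\mathcal B,\Delta}(\hat\beta_\eta)\le\inf_\eta\Phi_\eta\le2R_L(\mathcal B,\Delta).$$
*Moreover, $L_{\mathcal B,\Delta}(\hat\beta_{1/2})\le(1+2\pi^2)R_N(\mathcal B,\Delta)$.*

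For comparison, Lei et al. (2021) obtain the factor 2 against linear rules by solving a semidefinite program, and the factor 27 against all rules under commutativity. Theorem 5.1 needs neither the program nor commutativity, and $1+2\pi^2<21$. We have not optimized our constants against nonlinear rules, which all come from Lemma 2.2.

## 6 Conclusion

Pinsker's formula and estimator survive the loss of commutativity, at the cost of factors $1.4392\ldots$ and 2 respectively. The role of the joint spectrum is taken by the Gelfand–Tsetlin pattern of the target in the ordered source eigenbasis.

Our results concern fixed designs with known $\Sigma_T$, $\sigma$ and $r$. We do not know whether a one-pass estimator can attain the factor $\kappa$.

## A Omitted proofs for covariate shift

### A.1 The two known reductions

*Proof of Lemma 2.1.* Given a linear estimator $By$, put $W=A-ABX$. Its worst-case risk is $r^2\|W\|^2+\sigma^2\|AB\|_F^2$. The columns of $X$ are orthogonal, with squared norms $ns_k$. Hence $a_k=w_k$ when $s_k=0$, and
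$$\sigma^2\|AB\|_F^2\ge\sum_{k:\,s_k>0}\frac{\sigma^2}{ns_k}\|a_k-w_k\|^2 .$$
So the risk is at least $J(W)$.

Conversely, let $J(W)<\infty$. Then $a_k=w_k$ whenever $s_k=0$. Thus $(A-W)\hat\beta_{\rm SS}-A\beta$ has mean $-W\beta$ and total variance $\sum_kv_k\|a_k-w_k\|^2$. Its orthogonal projection onto the range of $A$ is $A(\hat\beta_W-\beta)$. This gives the inequality and the case of equality. The minimum of $J$ is attained because $J$ is coercive and lower semicontinuous. ∎

*Proof of Lemma 2.2.* Put $S=X^\top X/\sigma^2$. Let $Q=\sum_iq_iu_iu_i^\top\succ0$ be a spectral decomposition with $\operatorname{Tr}Q\le r^2/\pi^2$. Draw the coordinates $u_i^\top\beta$ independently, with densities proportional to $\cos^2(x/(2\sqrt{q_i}))$ on $|x|\le\pi\sqrt{q_i}$.

This prior is supported in $\mathcal B$, vanishes on the boundary of its support, and has Fisher information matrix $Q^{-1}$. The multivariate van Trees inequality (see Gill and Levit, 1995) gives, for every estimator,
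$$\mathbb E\|\Sigma_T^{1/2}(\hat\beta-\beta)\|^2\ge\operatorname{Tr}\big(\Sigma_T(S+Q^{-1})^{-1}\big).$$
The right side equals $\varphi(Q)$, the least average risk of a linear estimator under a prior with second moment $Q$.

By the minimax theorem, $R_L(r/\pi)$ is the supremum of $\varphi$ over $Q\succeq0$ with $\operatorname{Tr}Q\le r^2/\pi^2$. Since $\varphi$ is concave and nonnegative, restricting to $Q\succ0$ does not change this supremum. The second inequality is immediate from Lemma 2.1. ∎

### A.2 The formula

*Proof of Lemma 3.2.* We have
$$r^2\|W\|^2=\max\{\operatorname{Tr}(\Omega WW^\top):\Omega\succeq0,\ \operatorname{Tr}\Omega\le r^2\}.$$
Restrict $W$ to the affine space on which $J$ is finite. The objective is convex in $W$ and affine in $\Omega$, and $\Omega$ ranges over a compact convex set. So we may exchange the minimum and the maximum.

For $\Omega=\sum_iq_iu_iu_i^\top$, the inner objective is
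$$\sum_{i,k}\Big[q_i(u_i^\top w_k)^2+v_k(u_i^\top a_k-u_i^\top w_k)^2\Big].$$
Minimizing over each scalar $u_i^\top w_k$ gives $(u_i^\top a_k)^2h(q_i,v_k)$, also when $v_k=\infty$. ∎

Put $\phi_q(x)=q^2/(q+x)^2$ for $q>0$, and $\phi_0=0$. Then $0\le\phi_q\le1$, $\phi_q$ is nondecreasing in $q$, and $\int_0^v\phi_q=h(q,v)$.

**Lemma A.1.** *There are $q_1\ge\dots\ge q_d\ge0$ with $\sum_iq_i\le r^2$ such that*
$$R_L\le\sum_{i=1}^d\int_0^\infty\phi_{q_i}(x)\,t_{k(x),i}\,dx .$$

*Proof.* Take a maximizer in Lemma 3.2 with $m=d$, labelled so that the $q_i$ decrease. Since $v_k>x$ exactly when $k\le k(x)$,
$$R_L=\int_0^\infty\sum_i\phi_{q_i}(x)\,u_i^\top A_{[k(x)]}A_{[k(x)]}^\top u_i\,dx .$$
The matrix $A_{[k]}A_{[k]}^\top$ has the same nonzero eigenvalues as $A_{[k]}^\top A_{[k]}=T_k$. Ky Fan's inequality therefore gives, for every $j$,
$$\sum_{i\le j}u_i^\top A_{[k]}A_{[k]}^\top u_i\le\sum_{i\le j}t_{k,i}.$$
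The weights $\phi_{q_i}(x)$ are nonnegative and nonincreasing in $i$, so summation by parts finishes the proof. ∎

**Lemma A.2.** *For $q,\lambda\ge0$ and measurable $g\ge0$,*
$$\int_0^\infty\phi_q\,g\le\kappa\Big(q\lambda^2+\int_0^\infty(\sqrt g-\lambda)_+^2\Big).$$

*Proof.* We may assume $q>0$. Write $\phi=\phi_q$ and $\zeta=(\sqrt g-\lambda)_+$. We have $0<\phi<\kappa$ and
$$\frac{\kappa-\phi}{\kappa\phi}+\frac1\kappa=\frac1\phi .$$
By the Cauchy–Schwarz inequality,
$$\phi g\le\phi(\lambda+\zeta)^2\le\frac{\kappa\phi}{\kappa-\phi}\lambda^2+\kappa\zeta^2 .$$
Now integrate, using
$$\int_0^\infty\frac{\phi}{\kappa-\phi}=q\int_1^\infty\frac{dy}{\kappa y^2-1}=\frac q{\sqrt\kappa}\operatorname{artanh}\frac1{\sqrt\kappa}=q. \tag{6}$$
The last equality is the definition of $\kappa$. ∎

*Proof of Theorem 3.1.*

**Lower bound.** Fix $W$, and put $E=A-W$ and $\lambda=\|W\|$. By (1),
$$J(W)=r^2\|W\|^2+\sum_k\omega_k\|E_{[k]}\|_F^2 . \tag{7}$$
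Since $\|W_{[k]}\|\le\lambda$, Weyl's inequality shows that the $i$-th singular value of $E_{[k]}$ is at least $(\sqrt{t_{k,i}}-\lambda)_+$. Hence $J(W)\ge\Psi$.

**Upper bound.** Fix $\lambda$ and apply Lemma A.2 to each term in Lemma A.1. By (1),
$$R_L\le\kappa\Big(\lambda^2\sum_iq_i+\sum_k\omega_k\sum_i(\sqrt{t_{k,i}}-\lambda)_+^2\Big).$$
Use $\sum_iq_i\le r^2$ and minimize over $\lambda$.

**Commuting case.** Choose the eigenbasis so that $\Sigma_T=\operatorname{diag}(c)$. Take $\lambda$ attaining (3) and $W=\operatorname{diag}(\min\{\sqrt{c_k},\lambda\})$. Then $J(W)\le\Psi$.

**Sharpness.** Let $r=1$ and define
$$\zeta=\frac{\phi_1}{\kappa-\phi_1},\qquad g=(1+\zeta)^2 .$$
The function $g$ is bounded, continuous and decreasing. Since $\phi_1(1+\zeta)=\kappa\zeta$, equation (6) gives
$$\int_0^\infty\phi_1g=\kappa\int_0^\infty(\zeta+\zeta^2)=\kappa\Big(1+\int_0^\infty\zeta^2\Big)<\infty .$$

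Take $d=N^2$ and $v_k=(d+1-k)/N$. Choose $b\in\mathbb R^d$ with $b_1^2+\dots+b_k^2=g(v_k)$ for all $k$, which is possible because $g(v_k)$ increases with $k$. Let $\Sigma_T=bb^\top$.

Then $t_{k,1}=g(v_k)$, and the rest of the pattern is zero. The functions $g_N(x)=t_{k(x),1}$ satisfy $g_N\le g$ and $g_N\to g$ pointwise. Taking $\lambda=1$ in (3) gives $\Psi\le1+\int\zeta^2$. Lemma 3.2 with $A=b^\top$, together with dominated convergence, gives
$$R_L=\int\phi_1g_N\longrightarrow\int\phi_1g .$$
Therefore $R_L/\Psi\to\kappa$. ∎

### A.3 The greedy estimator

*Proof of Lemma 3.4.* The condition $D_k\succeq0$ at the last index gives $\|W\|\le\lambda$.

Fix $k$, and let $P$ be the orthogonal projection onto $\ker D_k$. For $j\le k$ we have $0\preceq D_k\preceq D_j$ and $D_je_j=0$, so $Pe_j=e_j$. Expanding $a_j=w_j+e_j$ gives
$$A_{[k]}A_{[k]}^\top-\lambda^2I=-D_k+\sum_{j\le k}\big(w_je_j^\top+e_jw_j^\top+e_je_j^\top\big).$$
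Consequently,
$$\operatorname{Tr}\Big(P\big(A_{[k]}A_{[k]}^\top-\lambda^2I\big)\Big)=\sum_{j\le k}\big(2\langle w_j,e_j\rangle+\|e_j\|^2\big)\ge\|E_{[k]}\|_F^2 .$$
The left side is at most the sum of the positive eigenvalues of $A_{[k]}A_{[k]}^\top-\lambda^2I$. ∎

*Proof of Theorem 3.3.* We first check (5). By construction, $D_k\succeq0$. The ellipsoid at step $k$ is the image of the unit ball under $D_{k-1}^{1/2}$. Since $w_k$ is the projection of $a_k$ onto it, $w_k$ maximizes $\langle e_k,\cdot\rangle$ over it, where $e_k=a_k-w_k$. Thus
$$\langle e_k,w_k\rangle=(e_k^\top D_{k-1}e_k)^{1/2}\ge0 .$$
It follows that $e_k^\top D_ke_k=0$, and hence $D_ke_k=0$. Lemma 3.4 and (7) now give $J(W)\le\Phi$, so $L_{\mathcal B}(\hat\beta_{\rm G}^\lambda)\le\Phi$.

Next, for $c>0$ and $t,\mu\ge0$,
$$t\le(1+1/c)\mu^2+(1+c)(\sqrt t-\mu)_+^2 .$$
Take $\lambda^2=(1+1/c)\mu^2$ in (4) and minimize over $\mu$. Displaying the dependence on the radius, we obtain
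$$\Phi(r)\le(1+c)\,\Psi(r/\sqrt c)\le(1+c)\,R_L(r/\sqrt c). \tag{8}$$
The choice $c=1$ gives $\Phi\le2\Psi$. The choice $c=\pi^2$, with Lemma 2.2, gives $\Phi\le(1+\pi^2)R_N$.

For sharpness, let $r=1$ and $\Sigma_T=\mathbf 1\mathbf 1^\top/d$, and take distinct $v_k\in[1,1+1/d]$. By Lemma 3.2,
$$R_L=\frac1d\sum_kh(1,v_k)\longrightarrow\frac12 .$$
All columns $a_k$ equal $\mathbf 1/d$. For any $\lambda$, the algorithm returns $w_k=\chi_ka_k$ with $\chi_k\in[0,1]$, and at most one $\chi_k$ lies outside $\{0,1\}$. Its risk is therefore
$$J(W)\ge\frac1d\sum_k\big(\chi_k^2+(1-\chi_k)^2\big)\ge1-\frac1d .\qquad∎$$

*Proof of Proposition 3.5.* If $\lambda=0$, take $W=0$. Otherwise we maintain a matrix $D\succeq0$, its pseudo-inverse $D^+$, and the projection $P$ onto its range. Initially $D=\lambda^2I$.

Process the columns in order. For column $a_k$, start with $\rho=1$ and $w_k=0$. While $\rho>0$, perform the following pass, with $1/0=\infty$:
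$$b=Pa_k,\qquad c=b^\top D^+b,\qquad\vartheta=\min\{\rho,1/c\},$$
$$w_k\leftarrow w_k+\vartheta b,\qquad D\leftarrow D-\vartheta bb^\top,\qquad\rho\leftarrow\rho-\vartheta .$$
The matrix $D$ stays positive semidefinite, because $b$ lies in its range and $\vartheta c\le1$.

**Running time.** Let $u=D^+b$, computed before the update.

- If $\vartheta c<1$, the column is finished. The range is unchanged, and $D^+$ increases by $\vartheta uu^\top/(1-\vartheta c)$.
- If $\vartheta c=1$, the rank drops by one, and the new projection is $P'=P-uu^\top/\|u\|^2$. For $x$ in the range of $P'$ we have $(D-bb^\top/c)D^+x=x$. So the new pseudo-inverse is $P'D^+P'$.

There are at most $2d$ passes. Each consists of rank-one updates and costs $O(d^2)$.

**Guarantee.** Form matrices $\tilde A=\tilde W+\tilde E$ with one column for each pass:
$$\tilde a=\sqrt\vartheta\,a_k,\qquad\tilde w=\sqrt\vartheta\,Pa_k,\qquad\tilde e=\sqrt\vartheta\,(I-P)a_k ,$$
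where $P$ is the projection at the start of the pass. These satisfy (5), since $\tilde e\in\ker D$ and $\tilde e\perp\tilde w$.

The values of $\vartheta$ belonging to column $k$ sum to one. Summing over those passes and using convexity gives
$$\sum\tilde a\tilde a^\top=a_ka_k^\top,\qquad w_kw_k^\top\preceq\sum\tilde w\tilde w^\top,\qquad\|a_k-w_k\|^2\le\sum\|\tilde e\|^2 .$$
So the conclusions of Lemma 3.4 for $\tilde W$ imply those for $W$. The risk bound follows from (7) and Lemma 2.1. ∎

### A.4 Pivots and rates

*Proof of Theorem 3.6.* Gaussian elimination shows that $T_k-\tau I$ is congruent to $\operatorname{diag}(p_1(\tau),\dots,p_k(\tau))$. By Sylvester's law of inertia and (1),
$$N(\tau):=\sum_k\omega_k\,\#\{i:t_{k,i}>\tau\}=\sum_k\omega_k\,\#\{j\le k:p_j(\tau)>0\}=\frac{\sigma^2}nM(\tau).$$
The first expression is nonincreasing in $\tau$. The objective in (4) equals
$$\int_0^{\lambda^2}r^2\,d\tau+\int_{\lambda^2}^\infty N(\tau)\,d\tau .$$
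This is at least $\int_0^\infty\min\{r^2,N\}$, with equality when $\lambda^2=\inf\{\tau:N(\tau)\le r^2\}$. ∎

*Proof of Corollary 3.7.* Suppose $K_\alpha<\infty$. Then $M(\tau)\le(K_\alpha/\tau)^{1/\alpha}$. Splitting the integral in Theorem 3.6 at $\tau_0=K_\alpha(\varepsilon/r^2)^\alpha$ gives
$$R_L\le\Phi\le\frac{r^2\tau_0}{1-\alpha},$$
which is the upper bound.

Conversely, monotonicity of $M$ gives $R_L\ge\frac12\tau\min\{r^2,\varepsilon M(\tau)\}$. If $0<M(\tau)<\infty$, choose $\varepsilon=r^2/M(\tau)$. The ratio in the statement is then at least $\tau M(\tau)^\alpha/2$. If $M(\tau)=\infty$, let $\varepsilon\to0$. ∎

*Proof of Remark 3.8.* For an integer $\ell\ge2$, let $d=2\ell^2+1$ and $r^2=\ell$. Take distinct $v_k$, lying in $[1,2]$ for $k\le\ell^2+1$ and in $(0,\ell^{-2}]$ afterwards. Let $B$ be block diagonal with $\ell$ all-ones blocks of size $\ell$. Compare
$$\Sigma_T^{(1)}=(\ell)\oplus I_{\ell^2}\oplus B,\qquad\Sigma_T^{(2)}=(\ell)\oplus B\oplus I_{\ell^2}.$$
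They have the same spectrum and diagonal, and both have $\|T_k\|=\ell$ for all $k$.

For $0<\tau<\ell$, each all-ones block contributes exactly one positive pivot. For $\tau>\ell$ there are no positive pivots. The first target has $N(\tau)\le3$ on $(1,\ell)$, so $R_L\le\Phi\le4\ell$. The second has $N(\tau)\ge\ell$ on $(0,\ell)$, so $R_L\ge\Phi/2=\ell^2/2$. Lemma 2.2 transfers the separation to $R_N$. ∎

## B Omitted proofs for fixed spectra

*Proof of Theorem 4.1(a).* Cauchy interlacing gives $t_{k,i}\ge t_{d-k+i}$ for $i\le k$, with equality for $U_{\rm rev}$. By Theorem 3.1,
$$R_L(U)\ge\Psi(U)\ge\Psi(U_{\rm rev})=R_L(U_{\rm rev}).$$

For the other inequality, take $E=(\Sigma_T^{1/2}-\lambda I)_+$ and $W=\Sigma_T^{1/2}-E$. Then $\|W\|\le\lambda$, and Ky Fan's inequality gives
$$\|E_{[k]}\|_F^2\le\sum_{i\le k}(\sqrt{t_i}-\lambda)_+^2 .$$
Inserting this in (7) and minimizing over $\lambda$ gives $R_L(U)\le\Psi(I)=R_L(I)$. ∎

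*Proof of Theorem 4.1(b).* Call the two terms of $H$, in order, $H_1$ and $H_2$. Take $A=\operatorname{diag}(\sqrt t)\,U^\top$. We use
$$\tfrac12\min\{q,v\}\le h(q,v)\le\min\{q,v\}.$$

**Lower bound.** Lemma 3.2 with the standard basis gives $R_L(U)\ge\sum_{i,k}t_iU_{ki}^2h(q_i,v_k)$ for every feasible $q$. Since $\mathbb EU_{ki}^2=1/d$, we get $\mathbb ER_L(U)\ge H_2/2$.

Next choose numbers $0\le\rho_k\le v_k$ with sum $\min\{r^2,\sum_kv_k\}$. Since $\|W\|\ge\|w_k\|$,
$$J(W)\ge\sum_k\big(\rho_k\|w_k\|^2+v_k\|a_k-w_k\|^2\big)\ge\frac12\sum_k\rho_k\|a_k\|^2 .$$
As $\mathbb E\|a_k\|^2=\bar t$, we get $\mathbb ER_L(U)\ge H_1/2$. Together, the two bounds give $H/4$.

**Upper bound.** Let $U^{k,m}$ be the upper-left $k\times m$ block of $U$, and put
$$\xi=\max_{1\le k,m\le d}\frac{d\,\|U^{k,m}\|^2}{k+m}.$$
With $t_{d+1}=0$ we have $T_k=\sum_m(t_m-t_{m+1})U^{k,m}(U^{k,m})^\top$. The sum of the $j$ largest eigenvalues is subadditive, so for $j\le k$,
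$$\sum_{i\le j}t_{k,i}\le\frac\xi d\sum_m(t_m-t_{m+1})\min\{j,m\}(k+m)\le\xi\sum_{i\le j}\Big(\frac kd\,t_i+\bar t\Big).$$
Lemma A.1 and summation by parts give
$$R_L(U)\le\xi\int_0^\infty\sum_{i\le k(x)}\phi_{q_i}(x)\Big(\frac{k(x)}d\,t_i+\bar t\Big)dx .$$
Since $\int\phi_q(x)k(x)\,dx=\sum_kh(q,v_k)$, the terms containing $t_i$ integrate to at most $H_2$. The integral of $\sum_{i\le k(x)}\phi_{q_i}(x)$ is at most $\sum_iq_i\le r^2$, and also at most $\int k(x)\,dx=\sum_kv_k$. Hence $R_L(U)\le\xi H$.

It remains to bound $\mathbb E\xi$. For fixed unit vectors $u$ and $u'$, the spherical cap bound gives
$$\mathbb P(|u^\top Uu'|>s)\le2e^{-ds^2/2}.$$
The unit spheres of $\mathbb R^k$ and $\mathbb R^m$ have $1/4$-nets of sizes at most $9^k$ and $9^m$. The norm $\|U^{k,m}\|$ is at most twice the maximum of its bilinear form over these nets (Vershynin, 2018, Chapter 4). For $s\ge8\log18$, a union bound yields
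$$\mathbb P(\xi>s)\le2\sum_{k,m\ge1}(9e^{-s/8})^{k+m}\le648\,e^{-s/4}.$$
Therefore $\mathbb E\xi\le8\log18+8<32$. ∎

*Proof of Example 4.2.* Since $\nu\ge1$, we have $H_1=\bar t$. Comparison with an integral gives
$$\sum_k\min\{q,\nu k^{-a}\}\le\frac a{a-1}\,q^{1-1/a}\nu^{1/a}.$$
By Hölder's inequality, $H_2\le\frac a{a-1}\|t\|_a\,\nu^{1/a}/d$, and $\|t\|_a$ is bounded because $ab>1$. Taking $q_1=1$ gives $H_2\ge\lfloor\nu^{1/a}\rfloor/d$. ∎

## C Omitted proof with model shift

*Proof of Theorem 5.1.* Let $R_L^\eta$ be the minimax linear risk of the $2d$-dimensional problem. We first show that
$$R_L(\mathcal B,\Delta)=\inf_\eta R_L^\eta . \tag{9}$$
Merging two quadratic constraints in this way is a standard device in optimal recovery (Melkman and Micchelli, 1979).

Fix a linear estimator, and write $\Sigma_T^{1/2}(\mathbb E\hat\beta-\beta)=W_1\beta+W_2\delta$. Its variance does not depend on the parameter. Put
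$$\mathcal C=\big\{(r^2\|W_1^\top u\|^2,\ \gamma^2\|W_2^\top u\|^2):\|u\|\le1\big\}.$$
Brickman (1961) proved that the image of the unit sphere of $\mathbb R^m$, $m\ge3$, under a pair of real quadratic forms is convex. Appending two unused coordinates to $u$ shows that $\mathcal C$ is convex. It is also compact.

The largest squared bias over $\mathcal B\times\Delta$ is
$$\max_{(x,x')\in\mathcal C}(\sqrt x+\sqrt{x'})^2=\max_{\mathcal C}\inf_\eta\Big(\frac x\eta+\frac{x'}{1-\eta}\Big)=\inf_\eta\max_{\mathcal C}\Big(\frac x\eta+\frac{x'}{1-\eta}\Big).$$
The exchange is justified by the minimax theorem, since the expression is linear in $(x,x')$ and convex in $\eta$. The last maximum equals $\|(W_1\ W_2)\Gamma_\eta\|^2$, the largest squared bias over $\|\theta\|\le1$. Adding the variance and taking the infimum over linear estimators proves (9).

The first assertion now follows from Theorem 3.1. For the second, note that the image of the unit ball under $\Gamma_\eta$ contains $\mathcal B\times\Delta$. By Theorem 3.3,
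$$L_{\mathcal B,\Delta}(\hat\beta_\eta)\le\Phi_\eta\le2R_L^\eta ,$$
and we take the infimum over $\eta$.

Finally, $\Gamma_{1/2}$ maps the ball of radius $1/\sqrt2$ into $\mathcal B\times\Delta$. Lemma 2.2 and (8) with $c=2\pi^2$ give
$$R_N(\mathcal B,\Delta)\ge R_L^{\eta=1/2}\Big(\frac1{\sqrt2\,\pi}\Big)\ge\frac{\Phi_{1/2}}{1+2\pi^2}\ge\frac{L_{\mathcal B,\Delta}(\hat\beta_{1/2})}{1+2\pi^2}.\qquad∎$$
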